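# Half a Window Downwind: Exact Worst-Case Run-Away of a Speed-Limited Aircraft Whose Airspeed Matches the Bound on the Mean Wind

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safety guarantees for small aircraft in strong wind usually assume that the wind is constant. We ask what can be guaranteed when gusts exceed the airspeed $v$ but the mean wind does not. The wind is planar, spatially uniform and exactly measured. Over every window of length $\tau$, its vector mean has norm at most $v$ and it varies by at most $\Gamma>0$. Suppose the aircraft chooses its launch point, can change its air velocity instantly, and knows the wind a time $H$ ahead. We prove that the smallest distance from a station that it can guarantee for all time is exactly
$$v\,(\tau/2-H)_+ +\Gamma\tau/8 .$$
Without a forecast, arbitrarily weak gusts therefore cost every guidance law half a window of flight. Flying against the moving average is optimal, and a constant-speed, turn-limited aircraft loses at most 13 further turn radii. For other square-integrable averaging windows, the weak-gust limit is given by a Bode-type integral. For weak gusts, the airspeed reserve that removes the half-window loss lies asymptotically between $\Gamma^2/(12v)$ and $\Gamma^2/(8v)$.

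## I. INTRODUCTION

Small fixed-wing aircraft often fly little faster than the wind. An operator can decline to launch when the mean wind exceeds the airspeed, but cannot exclude gusts that do. The operator then needs to know how much room to leave around the loiter point, and how much of it better guidance could save.

Furieri, Stastny, Marconi, Siegwart and Gilitschenski [1] gave a look-ahead guidance law for winds of any strength. They showed that in a constant excess wind the aircraft turns upwind and minimises its rate of run-away, and they simulated a sinusoidal wind along a fixed axis. Stastny and Siegwart [2] added airspeed compensation and demonstrated it in gusts. Neither work bounds the run-away in time-varying wind. Related results on saturated integrators, such as [3], give boundedness for disturbances with bounded integral and small bias.

The closest lower bounds come from two other fields. Rote [4] showed that an evader observed with bounded error can gain a distance of order $t^{1/3}$ on an equally fast pursuer, and Klein and Suri [5] treated relative errors. We borrow their device of an unpredictable left or right turn, although here all measurements are exact. Window constraints are standard in adversarial queueing [6]. There, Liang and Modiano [7] bound a combination of backlog and regret above and below by constant multiples of the window length. Their lower bound uses large changes in the rates.

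The main contribution of this paper is the exact optimal worst-case run-away under a window constraint, as a function of the gust spread, the forecast horizon and the range of wind directions (Theorem 1). To our knowledge, neither this value nor its failure to vanish with the gusts was known. We also find the weak-gust limit for general windows (Theorem 2) and locate the required airspeed reserve within a factor $3/2$ (Theorem 3). The law of [1], started far enough downwind, drifts away linearly in one of the winds considered (Proposition 1). The lower bounds of the three theorems are proved in the Appendix.

**Notation.** We identify the flight plane with $\mathbb C$ and write $a\cdot b=\operatorname{Re}(a\bar b)$ and $x_+=\max(x,0)$. Convolution in time is denoted by $*$. The symbol $\bar w$ is reserved for the mean wind.

## II. PROBLEM DEFINITION

### A. Vehicle model and guidance laws

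The position $r$ relative to the station obeys
$$\dot r=v_M+w(t),\qquad |v_M|\le V, \tag{1}$$
where $v_M$ is the air velocity and $w:\mathbb R\to\mathbb C$ is a bounded measurable wind. A *law with forecast* $H\ge0$ assigns to each wind a solution of (1) on $[0,\infty)$ such that $r(t)$ depends only on the wind up to time $t+H$. It may be nonlinear and discontinuous, and may use unlimited memory.

The law also chooses $r(0)$. Launching elsewhere adds at most the launch offset to our upper bounds, and our lower bounds hold for every launch point. Constant airspeed and a turn limit are imposed in Section VI.

### B. Wind envelope and control objective

A *window* is a square-integrable probability density $\mu$ on $[0,\tau]$, and the *mean wind* is $\bar w=\mu*w$. The *uniform window* has $\mu=1/\tau$. Given $v,\Gamma>0$ and $\alpha\in(0,\pi]$, the envelope $\mathcal W$ consists of the winds satisfying, at all times,
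$$|\bar w|\le v,\qquad \operatorname{Re}\bar w\ge v\cos\alpha,\qquad |w(t)-w(s)|\le\Gamma\ \text{ if }|t-s|\le\tau. \tag{2}$$
The middle condition models a prevailing wind: at full strength, $\bar w$ stays within the angle $\alpha$ of the positive real axis. It is void when $\alpha=\pi$. With $\alpha_0=\min(\alpha,\pi/2)$ and $c=v\cos\alpha_0$, (2) implies
$$|\bar w-c|\le v\sin\alpha_0,\qquad |w(s)-\bar w(t)|\le\Gamma\ \text{ for }s\in[t-\tau,t]. \tag{3}$$

The quantity to be determined is
$$D=\inf_{\text{laws}}\ \sup_{w\in\mathcal W}\ \sup_{t\ge0}|r(t)| .$$
We take $V=v$ unless stated otherwise. In the proofs of Theorems 1–3 we use units with $v=\tau=1$ and write $P(t)=\int_0^t w$.

### C. The nominal solution in [1]

The aircraft of [1] has $v_M=ve^{i\psi}$ and steers towards a unit command $U$ with gain $k>0$:
$$\dot\psi=kv\operatorname{Im}(Ue^{-i\psi}). \tag{4}$$
Outside a boundary layer around the path, the look-ahead vector $L_0$ is the unit vector towards the closest path point. If $|w|>v$ and no ground velocity has direction $L_0$, the command is
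$$U=\frac{\sqrt{|w|^2-v^2}\,L_0-w}{\big|\sqrt{|w|^2-v^2}\,L_0-w\big|}. \tag{5}$$
The other branches of that law will not be needed.

## III. THE UNIFORM WINDOW CASE

### A. The previous solution and its weakness

Command (5) reacts to each lateral gust, and so spends airspeed that is needed against the mean wind.

**Proposition 1.** *Let $w=v+ib$ with $b(t)=\frac\Gamma2\sin(2\pi t/\tau)$, which lies in $\mathcal W$ for the uniform window. For every compact path, gain and boundary layer, the law of [1] has $\liminf_{t\to\infty}\operatorname{Re}r(t)/t>0$ whenever $\operatorname{Re}r(0)$ is sufficiently large.*

*Proof.* We have $\operatorname{Re}\dot r=\frac v2|e^{i\psi}+1|^2\ge0$ for every heading. An aircraft that starts far downwind thus stays there, with $\operatorname{Re}L_0<0$. Hence (5) applies whenever $b\neq0$, and its square root equals $|b|$.

Far enough from the path, $L_0$ varies by at most $1/2$ over a period. Throughout a given period, therefore, either $\operatorname{Im}L_0\le1/2$ or $\operatorname{Im}L_0\ge-1/2$. The cases are symmetric, so take the first. On the interval of length $\tau/3$ where $b\ge\Gamma/4$, we get $\operatorname{Im}U\le-\gamma$ with $\gamma=\Gamma/(8(v+\Gamma))$.

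Fix $\eta\in(0,\gamma)$ with $kv(\gamma-\eta)\tau/3>\pi\eta$. If $|e^{i\psi}+1|\le\eta$ on that whole interval, then $\psi$ varies by at most $\pi\eta$, while (4) gives $\dot\psi\ge kv(\gamma-\eta)$. This is impossible, so $|e^{i\psi}+1|>\eta$ at some time in every period. Since $|\dot\psi|\le kv$, each period adds at least a fixed positive amount to $\operatorname{Re}r$. ∎

Holding the heading $\psi=\pi$ keeps the aircraft bounded in this wind, from any starting point.

### B. Proposed strategy

Let $h=\min(H,\tau/2)$ and fly against the mean wind:
$$v_M(t)=-\bar w(t+h). \tag{6}$$

**Theorem 1.** *For the uniform window, $V=v$, and all $\Gamma>0$, $H\ge0$ and $\alpha\in(0,\pi]$,*
$$D=v\Big(\frac\tau2-H\Big)_+\sin\alpha_0+\frac{\Gamma\tau}{8}.$$
*Law (6), suitably launched, attains this value. Moreover, for each $\varepsilon>0$ there is a single random wind in $\mathcal W$ under which every law, deterministic or randomised, has $\limsup_{t\to\infty}|r(t)|\ge D-\varepsilon$ almost surely.*

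*Proof of the upper bound.* A trajectory of (6) is
$$r(t)=P(t)-(\mu*P)(t+h)-(\tfrac12-h)c .$$
Exchanging the order of integration gives
$$P(t)-(\mu*P)(t+h)=\int_0^1K(x)\,w(t+h-1+x)\,dx,$$
where $K(x)=x$ for $x<1-h$ and $K(x)=x-1$ otherwise. The values of $K-(\frac12-h)$ are uniformly distributed over $[-\frac12,\frac12]$, so its positive and negative parts each have integral $1/8$. Any two weighted averages of $w$ over the same window differ by at most $\Gamma$. Therefore
$$\big|P(t)-(\mu*P)(t+h)-(\tfrac12-h)\,\bar w(t+h)\big|\le\Gamma/8. \tag{7}$$
By (3), $|r|\le(\frac12-h)\sin\alpha_0+\Gamma/8$. ∎

## IV. THE GENERAL WINDOW CASE

The number $\tau/2$ is the mean delay of the uniform window. In general, the relevant delay is that of the minimum-phase filter with the same gain. With $M(s)=\int\mu(t)e^{-st}dt$, define
$$T_\mu=\frac1\pi\int_{-\infty}^{\infty}\log\frac1{|M(i\omega)|}\,\frac{d\omega}{\omega^2}.$$

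**Theorem 2.** *For every window there is a constant $C_\mu$ such that, for $V=v$, $0<\Gamma\le v$, $H\ge0$ and $\alpha\in(0,\pi]$,*
$$0\le D-v\,(T_\mu-H)_+\sin\alpha_0\le C_\mu\Gamma\tau .$$

### A. The minimum-phase window

We use the following standard consequence of inner–outer factorisation and the Beurling–Lax theorem [8], [9]. There is a real $\mu_o\in L^2(0,\infty)$ whose right translates span a dense subspace of $L^2(0,\infty)$. Its Laplace transform satisfies $|M_o(i\omega)|=|M(i\omega)|$ almost everywhere and, for $s>0$,
$$|M(s)|\le M_o(s)=\exp\Big(\frac1\pi\int\frac{s\log|M(i\omega)|}{s^2+\omega^2}\,d\omega\Big). \tag{8}$$

In particular $\mu_o$ has the same autocorrelation as $\mu$, which vanishes at lags of at least 1. The restriction of $\mu_o(\cdot+1)$ to $(0,\infty)$ is thus orthogonal to every right translate of $\mu_o$, so it is zero. Hence $\mu_o$ is supported in $[0,1]$, $M_o$ is entire, and $M_o(0)=1$.

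Take logarithms in (8), divide by $-s$ and let $s\downarrow0$. Since $|M(i\omega)|\le1$, monotone convergence gives
$$0\le T_\mu=\int t\,\mu_o(t)\,dt\le\int t\,\mu(t)\,dt\le1. \tag{9}$$
Reversing the window leaves $T_\mu$ unchanged, so $T_\mu\le\tau/2$ for every window.

### B. Retracing a command that is too fast

The command $-\mu_o*w$ may exceed the airspeed. We let the excess wait in a queue, using the usual backlog formula for a constant-rate server.

**Lemma 1.** *For each locally integrable $z:[0,\infty)\to\mathbb C$ there is a $V$-Lipschitz curve $q$, depending causally on $z$, with*
$$\Big|\int_0^tz-q(t)\Big|\le\max_{0\le s\le t}\int_s^t(|z|-V)\le\frac1{2V}\max_{0\le s\le t}\int_s^t(|z|^2-V^2).$$

*Proof.* Let $A(t)=\int_0^t|z|$ and $\lambda(t)=\min_{0\le s\le t}(A(s)+V(t-s))$. Then $\lambda$ is nondecreasing, $V$-Lipschitz and at most $A$. Let $q(t)$ be the point at arc length $\lambda(t)$ on the curve $t\mapsto\int_0^tz$. The error is at most $A(t)-\lambda(t)$, which is the first maximum. The second inequality follows from $(|z|-V)^2\ge0$. ∎

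### C. Proof of the upper bound in Theorem 2

Constants in this subsection depend only on $\mu$. Put $h=\min(H,T_\mu)$, $z(t)=(\mu_o*w)(t+h)$ and
$$r_0(t)=P(t)-(\mu_o*P)(t+h)-(T_\mu-h)c .$$
By (3), $P(t)-P(t+h-a)=(a-h)\bar w(t+h)+O(\Gamma)$ for $a\in[0,1]$. Integrating against $\mu_o$ and using (9) gives $|r_0|\le(T_\mu-h)\sin\alpha_0+O(\Gamma)$.

With $q$ from Lemma 1, $r=r_0+\int_0^tz-q$ solves (1) with $v_M=-\dot q$. It therefore suffices to prove
$$\int_s^t\big(|\mu_o*w|^2-1\big)\le O(\Gamma)\quad\text{for all }s<t. \tag{10}$$

For $\nu=\mu$ and $\nu=\mu_o$, the identity $\int\nu=1$ gives
$$|\nu*w|^2=\nu*|w|^2-\frac12\iint\nu(a)\nu(b)\,|w(\cdot-a)-w(\cdot-b)|^2\,da\,db .$$
The integral of $|w(\cdot-a)-w(\cdot-b)|^2$ over $[s,t]$ differs by at most $2\Gamma^2$ from that of $|w(\cdot)-w(\cdot+a-b)|^2$, which depends only on $a-b$. The two kernels have equal autocorrelations. After integration over $[s,t]$, their double integrals thus agree up to $O(\Gamma^2)$.

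For the remaining terms, let $J(x)=\int_0^x(\mu_o-\mu)$. It is supported in $[0,1]$, and $J_0=\int J$ lies in $[0,1]$ by (9). Put $g=1-|\bar w|^2\ge0$. Using (3),
$$\int_s^t(\mu_o-\mu)*|w|^2=\big[J*|w|^2\big]_s^t=J_0\,(g(s)-g(t))+O(\Gamma).$$
The left side of (10) is therefore
$$J_0\,(g(s)-g(t))-\int_s^tg+O(\Gamma).$$
By (2), $g$ varies by at most $2\Gamma$ in unit time. If $t-s\le1$, the first term is at most $2\Gamma$. Otherwise it is at most $g(s)$, while $\int_s^tg\ge g(s)-2\Gamma$. This proves (10). ∎

## V. CONTINUITY

Continuity of the command across $|w|=v$ is a design goal of [1]. The best achievable performance has a jump there. If $|w|\le v$ at all times, the aircraft (1) can stay on station. The winds of $\mathcal W$ satisfy $|w|\le v+\Gamma$. Yet for the uniform window, $H=0$ and $\alpha=\pi$, Theorem 1 gives $D\to v\tau/2$ as $\Gamma\downarrow0$.

Restricting to smooth winds does not change $D$. Convolution with a smooth probability density on $[0,\epsilon]$ is causal, preserves $\mathcal W$, and changes $P$ by at most $2\epsilon(v+\Gamma)$. A law for smooth winds thus yields a law for all winds with arbitrarily little extra error.

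It does matter that $\bar w$ is a vector mean. If the uniform-window mean of the scalar speed $|w|$ is at most $v$, Lemma 1 with $z=w$ keeps the error below $\Gamma\tau$. Extra airspeed also removes the jump, and the amount needed is quadratic in the gusts.

**Theorem 3.** *Take the uniform window, $H=0$ and $\alpha=\pi$.*

*(a) If $V\ge\sqrt{v^2+\Gamma^2/4}$, and in particular if $V\ge v+\Gamma^2/(8v)$, then $D\le\Gamma\tau/4$.*

*(b) If $V=v+\delta\Gamma^2/v$ with fixed $0\le\delta<1/12$, then $\liminf_{\Gamma\downarrow0}D\ge(\frac16-2\delta)\,v\tau>0$.*

*Proof of (a).* We may take $V^2=1+\Gamma^2/4$. Almost everywhere $\dot{\bar w}(t)=w(t)-w(t-1)$, so $|\dot{\bar w}|\le\Gamma$. Let $z=\bar w+\dot{\bar w}/2$ and $r_0=P-\mu*P-\bar w/2$. Then $\dot r_0=w-z$, and $|r_0|\le\Gamma/8$ by (7).

With $g=1-|\bar w|^2$ we have $|z|^2-V^2\le-g-\dot g/2$ and $|\dot g|\le2\Gamma$. Put $x=g(s)-g(t)$. If $x\le0$, then $\int_s^t(|z|^2-V^2)\le0$. If $x>0$, then
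$$\int_s^tg\ge-\frac1{2\Gamma}\int_s^tg\dot g=\frac{g(s)^2-g(t)^2}{4\Gamma}\ge\frac{x^2}{4\Gamma},$$
so $\int_s^t(|z|^2-V^2)\le x/2-x^2/(4\Gamma)\le\Gamma/4$. By Lemma 1, the trajectory $r=r_0+\int_0^tz-q$ satisfies $|r|\le\Gamma/8+\Gamma/8$. ∎

As an example, take the airspeed of 8 m/s flown in [1], a two-minute mean, $\Gamma=4$ m/s and $\alpha=\pi$. The optimal guarantee is 540 m. It falls to at most 120 m with an extra 0.25 m/s of airspeed, or to exactly 60 m with a one-minute forecast.

## VI. THE TURN-LIMITED AIRCRAFT

Now let $v_M=ve^{i\psi}$ with $|\dot\psi|\le kv$, the bound respected by (4). The minimum turn radius is $1/k$. All lower bounds remain valid for this more restricted aircraft.

**Proposition 2.** *Let $r^*$ be the trajectory of a law with $V=v$. Launched at $r^*(0)$ with any heading, and using no further forecast, the turn-limited aircraft can keep $|r-r^*|\le13/k$.*

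*Proof.* Write $r^*-r=de^{i\chi}$. Fly straight until $d=5/k$. Then choose $\eta=\psi-\chi$ in $[-\pi,\pi]$ and apply
$$\dot\psi=\dot\chi-\tfrac{kv}2\sin(\eta/2)$$
until $d$ falls to $4/k$, and repeat. The relative speed is at most $2v$. Hence switches do not accumulate, and in the second mode $|\dot\chi|\le2v/d\le kv/2$, so the turn limit holds.

In that mode $\dot\eta=-\frac{kv}2\sin(\eta/2)$ and $\dot d\le v(1-\cos\eta)=2v\sin^2(\eta/2)$. Thus $d+\frac8k(1-\cos(\eta/2))$ is nonincreasing. It starts at no more than $13/k$. ∎

Consider a path through the station that lies within distance $a$ of it. The distance to the path is between $|r|-a$ and $|r|$. The best worst-case distance for the turn-limited aircraft therefore lies between $D-a$ and $D+13/k$.

## VII. CONCLUSIONS

We determined how far a constant-wind safety guarantee can be extended to uniform gusts about a mean wind bounded by the airspeed. For model (1) and the uniform window, no guidance law has a better worst case than the moving average. The part of the run-away that persists for weak gusts is removed by half a window of forecast, or by an airspeed reserve of $\Gamma^2/(8v)$.

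These are worst-case statements over unlimited time, and our extremal winds act slowly when the gusts are weak. The exact reserve constant between $1/12$ and $1/8$, the exact cost of the turn limit, and the value over a finite mission remain open.

## APPENDIX: Proof of the Lower Bounds

We first build winds that veer left or right in small steps and gain slightly on the aircraft at each step. We then optimise the gain and show that no law can avoid its accumulation. Throughout, $v=\tau=1$.

### A. Veering winds

Let $\varphi$ be a real smooth function with compact support in $(0,\infty)$, vanishing on $[N,\infty)$ for some $N\ge0$. Define
$$S=\mu*(\mathbf 1_{t>0}+\varphi),\qquad\Lambda(\varphi)=\int S(1-S)+\int\varphi .$$
The function $S$ is continuous, equals 0 for $t\le0$, and equals 1 for $t\ge N+1$.

Fix $L<\Lambda(\varphi)$. Fix a stage length $\Delta>N+1$ with $M(2\pi in/\Delta)\ne0$ for every integer $n$. This excludes only countably many lengths, because $M$ is entire and $M(0)=1$.

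Let $p$ be the continuous $\Delta$-periodic function equal to $S(1-S)$ on $[0,\Delta]$. Subtract $(\Lambda(\varphi)-L)/\Delta$ from a sufficiently accurate Fejér mean of $p$. This gives a real trigonometric polynomial $p_1$ with
$$\min(p-p_1)>0,\qquad\int_0^\Delta p_1=L-\int\varphi .$$
By the choice of $\Delta$, there is a real $\Delta$-periodic trigonometric polynomial $f$ with $\mu*f=p_1$. It has the same mean as $p_1$.

Let $\sigma>0$ and $\kappa=1-\cos\sigma$. Take any unit vectors $\Theta_j=e^{\pm i\sigma}\Theta_{j-1}$, $j\in\mathbb Z$. On stage $j$, the interval $(j\Delta,(j+1)\Delta]$, set
$$w_0(t)=(1+\kappa f(t))\,\Theta_j+\varphi(t-j\Delta)\,(\Theta_j-\Theta_{j-1}). \tag{11}$$
Below, $O(\cdot)$ refers to $\sigma\to0$ and is uniform in the choice of signs.

**Lemma 2.** *For small $\sigma$ and every choice of signs, $|\bar w_0|\le1$. On stage $j$, both $w_0$ and $\bar w_0$ equal $\Theta_j+O(\sigma)$, and*
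$$\int_{j\Delta}^{(j+1)\Delta}w_0\cdot\Theta_j=\Delta+\kappa L. \tag{12}$$

*Proof.* Let $t$ lie in stage $j$ and $s\in[t-1,t]$. Since $\Delta>N+1$, the $\varphi$-term of the previous stage vanishes at $s$. Hence
$$w_0(s)=\Theta_{j-1}+(\mathbf 1_{t>0}+\varphi)(s-j\Delta)\,(\Theta_j-\Theta_{j-1})+\kappa f(s)\Theta_j+O(\sigma^3).$$
Averaging, with $S=S(t-j\Delta)$, gives
$$\bar w_0(t)=(1-S)\Theta_{j-1}+S\Theta_j+\kappa p_1(t)\Theta_j+O(\sigma^3).$$
As $\Theta_{j-1}\cdot\Theta_j=1-\kappa$, we obtain $|\bar w_0|^2=1-2\kappa(p-p_1)+O(\sigma^3)$. This is at most 1 for small $\sigma$. The $O(\sigma)$ estimates follow from the same formulas. Finally, by (11) the integral in (12) equals $\Delta+\kappa\int_0^\Delta f+\kappa\int\varphi=\Delta+\kappa L$. ∎

In words, veering shortens the vector mean, and this leaves room for a wind slightly faster than the aircraft.

### B. The largest gain

**Lemma 3.** *We have $\sup_\varphi\Lambda(\varphi)=T_\mu$. For the uniform window this supremum is $1/2$, and $\Lambda(0)=1/6$.*

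*Proof.* For a real $\nu\in L^2[0,1]$ of integral 1, define $S$ and $\Lambda_\nu$ with $\nu$ in place of $\mu$. On $(0,\infty)$ we have $1-S=F-\nu*\varphi$, where $F(t)=\int_t^\infty\nu$. Writing $S(1-S)=(1-S)-(1-S)^2$ gives
$$\Lambda_\nu(\varphi)=\int t\,\nu(t)\,dt-\|F-\nu*\varphi\|_{L^2(0,\infty)}^2. \tag{13}$$
A function orthogonal to all $\nu*\varphi$ is orthogonal to all right translates of $\nu$. If these translates have dense span, it follows that $\sup\Lambda_\nu=\int t\,\nu$.

This applies to $\mu_o$. It also applies to the uniform window, since an $L^2$ function with zero integral on every $[t,t+1]$, $t\ge0$, is periodic and hence zero. For that window, $\Lambda(0)=\int_0^1t(1-t)\,dt=1/6$.

Finally, Fubini's theorem gives
$$\int S(1-S)=\iint(b-a)_+\,S'(a)S'(b)\,da\,db .$$
This depends only on the autocorrelation of $S'=\nu+\nu*\varphi'$. For fixed $\varphi$, it thus depends only on the modulus of the Fourier transform of $\nu$. So $\Lambda_\mu=\Lambda_{\mu_o}$, and (9) completes the proof. ∎

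Minimising the norm in (13) is the classical cheap-control tracking problem; see Qiu and Davison [10]. Here it is the wind that solves it.

### C. Proof of Theorem 3(b)

Take $\varphi=0$, $N=0$, $L<1/6$, an irrational $\Delta>1$, and $\sigma=(1-\varepsilon)\Gamma$ with $0<\varepsilon<1$. Within a window, (11) varies by at most $\sigma+O(\sigma^2)$. Hence $w_0\in\mathcal W$ for small $\Gamma$.

Put $\xi_j=r(j\Delta)\cdot\Theta_{j-1}$. The point $r(j\Delta)$ does not depend on $\Theta_j$, and the two candidates for $\Theta_j$ average to $(1-\kappa)\Theta_{j-1}$. Choose one with $r(j\Delta)\cdot\Theta_j\ge(1-\kappa)\xi_j$. By (12),
$$\xi_{j+1}\ge(1-\kappa)\xi_j+\kappa L-\Delta\delta\Gamma^2 .$$
Thus $D\ge L-\Delta\delta\Gamma^2/\kappa$, which tends to $L-2\Delta\delta/(1-\varepsilon)^2$ as $\Gamma\downarrow0$. Let $L\uparrow1/6$, $\Delta\downarrow1$ and $\varepsilon\downarrow0$. ∎

### D. The lower bounds in Theorems 1 and 2

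**1) Choice of the winds.** Fix $\varepsilon>0$. By Lemma 3, choose $\varphi$ and $L$ with $T_\mu-\varepsilon<L<\Lambda(\varphi)$, and take a stage length $\Delta>N+1+H$ as in part A. Choose $\beta\in(0,\alpha_0)$ with
$$(L-H)\sin\beta>(T_\mu-H)_+\sin\alpha_0-2\varepsilon .$$
An angle near $\alpha_0$ works if $H<T_\mu$, and a small angle works otherwise.

For Theorem 1, choose $\rho\in[0,\Gamma/8)$ with $\rho>\Gamma/8-\varepsilon$. For Theorem 2, put $\rho=0$. Let $G$ be the triangular wave of period 1 between $-i\rho$ and $i\rho$. In both cases $|\dot G|\le4\rho$ and $\mu*\dot G=0$.

Let $\sigma=\beta/n$ and restrict the directions $\Theta_j$ to $E_l=e^{il\sigma}$, $|l|\le n$. Use the wind $w=w_0+\dot G$. It varies by at most $8\rho+O(\sigma)$ within a window, and $\operatorname{Re}\bar w\ge\cos\beta-O(\sigma)$. By Lemma 2, all these winds lie in $\mathcal W$ when $n$ is large.

**2) A monotone quantity.** For $j\ge1$ let $t_j=j\Delta-H$. The trajectory up to time $t_j$ depends only on the directions up to $\Theta_{j-1}$. On $(t_j,j\Delta]$ we have $w_0=(1+\kappa f)\Theta_{j-1}$. Put
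$$H_1=\int_{-H}^0(1+\kappa f)=H+O(\sigma^2),\qquad y_j=r(t_j)-G(t_j)-(L-H_1)\Theta_{j-1}.$$
By (12), $\int_{t_j}^{t_{j+1}}w_0\cdot\Theta_j=\Delta+\kappa(L-H_1)$. Consequently
$$(y_{j+1}-y_j)\cdot\Theta_j=\int_{t_j}^{t_{j+1}}(1+v_M\cdot\Theta_j)\,dt\ \ge0. \tag{14}$$

Let $B=(L-H)\sin\beta+\rho-\varepsilon$.

**Claim.** *For large $n$ there is an integer $m$ such that, for every law and every history up to a time $t_j$, some choice of the next $m$ directions gives $|r(t)|>B$ at some $t\in[t_j,t_{j+m}]$.*

Suppose that a law and a history violate this. Call a choice of the next $d\le m$ directions a *node of depth $d$*. It has a time $t_{j+d}$, a vector $y=y_{j+d}$ and a last direction $\Theta_{j+d-1}$. At every node $|y|\le C$, where $C=|B|+\rho+|L|+H+1$ does not depend on $n$.

**3) Comparison of extremal nodes.** For $2n\le d\le m$, let $Y_l(d)$ be the maximum of $y\cdot E_l$ over nodes of depth at most $d$ with last direction $E_l$. Each $Y_l$ is nondecreasing, and $|\sum_lY_l|\le(2n+1)C$. If $m$ is large enough in terms of $n$, $\sigma$ and $C$, there is therefore a depth $d\le m-2$ with
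$$Y_l(d+2)\le Y_l(d)+\sigma^3\quad\text{for all }l. \tag{15}$$

Choose a node attaining $Y_l(d)$ and call its vector $z_l$. Extend that node by a permitted direction $E_{l\pm1}$. Then (14) and (15) give $z_l\cdot E_{l\pm1}\le z_{l\pm1}\cdot E_{l\pm1}+\sigma^3$. For $-n\le l<n$, this means
$$(z_{l+1}-z_l)\cdot E_{l+1}\ge-\sigma^3,\qquad(z_{l+1}-z_l)\cdot E_l\le\sigma^3 .$$
Now
$$i\sin\sigma=\cos(l\sigma)\,E_{l+1}-\cos((l+1)\sigma)\,E_l,$$
and both cosines lie in $[0,1]$. Hence $\operatorname{Im}(z_{l+1}-z_l)\ge-2\sigma^3/\sin\sigma$. Summing these $2\beta/\sigma$ inequalities yields
$$\operatorname{Im}(z_n-z_{-n})\ge-O(\sigma). \tag{16}$$

**4) At an extremal node the aircraft cannot cancel the gust.** Extend the node of $z_n$ by $E_{n-1}$ and then by $E_n$, obtaining vectors $y'$ and $y''$. Let $\ell=(y'-z_n)\cdot E_{n-1}$, which is the integral in (14) for the first extension. By (15) and (14),
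$$z_n\cdot E_n+\sigma^3\ge y''\cdot E_n\ge y'\cdot E_n\ge z_n\cdot E_n+\ell-2C\sigma .$$
So $\ell=O(\sigma)$.

We have $|v_M+E_{n-1}|^2\le2(1+v_M\cdot E_{n-1})$. By the Cauchy–Schwarz inequality, $|v_M+E_{n-1}|$ has integral $O(\sqrt\sigma)$ over the first unit of time after the node. During that time $w_0=E_{n-1}+O(\sigma)$, so
$$r(t)=z_n+(L-H)E_n+G(t)+O(\sqrt\sigma).$$
Choose the time at which $G(t)=i\rho$. Repeat the argument at the node of $z_{-n}$, choosing $G(t)=-i\rho$. Both positions have modulus at most $B$. Subtracting their imaginary parts and using (16),
$$2B\ge2(L-H)\sin\beta+2\rho-O(\sqrt\sigma)=2B+2\varepsilon-O(\sqrt\sigma).$$
The constants do not depend on the law, the history or $m$. For large $n$ this is a contradiction, which proves the Claim.

**5) One random wind for all laws.** Fix the directions for $j\le0$. Choose each later direction uniformly among the permitted neighbours of the previous one. By the Claim, each block of $m$ stages has conditional probability at least $2^{-m}$ of containing a time with $|r|>B$. Almost surely infinitely many blocks do, so $\limsup_{t\to\infty}|r(t)|\ge B$. For a randomised law, condition on its random seed, which is independent of the wind.

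Finally, $B$ exceeds the lower bound claimed in Theorem 1 or Theorem 2, respectively, minus $4\varepsilon$. Since $\varepsilon$ was arbitrary, both theorems follow. ∎

## REFERENCES

[1] L. Furieri, T. Stastny, L. Marconi, R. Siegwart and I. Gilitschenski, "Gone with the wind: Nonlinear guidance for small fixed-wing aircraft in arbitrarily strong windfields," arXiv:1609.07577, 2016.

[2] T. Stastny and R. Siegwart, "On flying backwards: Preventing run-away of small, low-speed, fixed-wing UAVs in strong winds," arXiv:1908.01381, 2019.

[3] X. Wang, A. Saberi, A. A. Stoorvogel and H. F. Grip, "Further results on the disturbance response of a double integrator controlled by saturating linear static state feedback," *Automatica*, 2012.

[4] G. Rote, "Pursuit-evasion with imprecise target location," *Proc. ACM-SIAM Symposium on Discrete Algorithms*, 2003.

[5] K. Klein and S. Suri, "Trackability with imprecise localization," arXiv:1312.6573, 2013.

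[6] A. Borodin, J. Kleinberg, P. Raghavan, M. Sudan and D. P. Williamson, "Adversarial queuing theory," *Journal of the ACM*, vol. 48, 2001.

[7] Q. Liang and E. Modiano, "Network utility maximization in adversarial environments," arXiv:1712.08672, 2017.

[8] K. Hoffman, *Banach Spaces of Analytic Functions*, Prentice-Hall, 1962, Chapters 7–8.

[9] P. D. Lax, "Translation invariant spaces," *Acta Mathematica*, vol. 101, 1959.

[10] L. Qiu and E. J. Davison, "Performance limitations of non-minimum phase systems in the servomechanism problem," *Automatica*, vol. 29, 1993.
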